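# Linearized Detectability Characterizes Finite-Valued Observers for Hyperbolic SRB Measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Set-valued KKL observers recover all the solutions behind a given output when the KKL transformation has full rank and its preimages have constant cardinality. We ask when the ambiguity is finite in the first place, for almost every solution with respect to a compactly supported ergodic measure $\mu$ of a $C^1$ autonomous system. If the unobservable subspace of the linearization has only negative Lyapunov exponents, then, after removal of a $\mu$-null set, every output is generated by the same finite number $p$ of solutions. A KKL filter followed by a sampled inversion with an acceptance test converges exponentially to all of them, from any initialization. For $C^2$ systems and hyperbolic SRB measures with a positive exponent, the condition is also necessary: if it fails, no estimator with boundedly many estimates converges on a set of positive $\mu$-measure. In that setting we give two criteria that need almost no knowledge of the sensor. With a single positive exponent, the condition holds exactly when the output is not periodic, which covers every $C^2$ output that is nonconstant on the Lorenz attractor. If periodic orbits with commensurable periods are always related by a finite symmetry group, it holds for every output that is nonconstant on the support of $\mu$, and the $p$ solutions are symmetric copies of one another.

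## 1 Introduction

We study the system
$$\dot x=f(x),\qquad y=h(x),\tag{1}$$
with state in $\mathbb R^n$, output in $\mathbb R^{n_y}$, and $f,h$ at least of class $C^1$. Only solutions lying in a given compact set $\mathcal X$ matter. If several of them produce the same output without approaching one another, no observer can single out the true one. One can still ask for a list of estimates that contains it. This paper studies when a finite list is enough.

### 1.1 Background on KKL-Observer Design

The Kazantzis–Kravaris–Luenberger (KKL) method [19, 16] drives a stable filter
$$\dot z=Az+By\tag{2}$$
with the output. The filter state approaches $T(x(t))$ for a fixed map $T$, and the estimate is obtained by inverting $T$. This map is injective for generic filters of sufficient dimension when the past output determines the state [4, 9]. Extensions to nonlinear filters also start from an observability hypothesis [24].

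Alleaume and Bernard [3] showed that, without such a hypothesis, the level sets of $T$ are the backward-indistinguishable sets. Bernard and Maghenem [7] obtained from this a set-valued observer that converges exponentially along every solution in $\mathcal X$. They assume that $DT$ has full rank on $\mathcal X$ and that all indistinguishable sets in $\mathcal X$ have the same finite cardinality. Earlier multivalued observers concern particular normal forms or applications [22, 8].

### 1.2 Context and Motivation

The theory in [7] takes finite and constant ambiguity as given. Verifying it amounts to finding all indistinguishable solutions, which is a global nonlinear problem. Moreover, a single degenerate point can invalidate the hypotheses, and on a chaotic attractor typical solutions come arbitrarily close to every point. It is therefore natural to look for a local test for finite ambiguity, and for an observer that tolerates repeated passages near singularities.

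Existing results address other parts of this question. The theorems of Aeyels [1] and Takens [30], and their almost-sure version [6], remove the ambiguity by perturbing the sensor. They say nothing about a prescribed sensor, which may be symmetric or blind over most of the state space. A fixed sensor is treated in [23], for periodic orbits of a perturbed vector field. Flows observable through every nonconstant continuous output exist [21], but are very special. Frank and Zhuk [14] use a detectability condition on Lyapunov exponents to design filters initialized near the true state. We show that a condition of this kind governs the global problem.

### 1.3 Contribution

Fix an ergodic invariant probability measure $\mu$ on $\mathcal X$. We call the system *linearly detectable* if the unobservable subspace of its linearization has only negative Lyapunov exponents. Our results are the following.

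1. Linear detectability implies that the indistinguishable sets have constant finite cardinality $p$ within a set of full $\mu$-measure (Theorem 1).

2. Under the same condition, a finite-dimensional sampled observer built on (2) converges exponentially to these $p$ solutions, for $\mu$-almost every initial state and every initialization. Given a bound on the measurement noise, its residual error is linear in that bound, with a state-dependent gain (Theorem 2).

3. Suppose $f,h$ are $C^2$ and $\mu$ is a hyperbolic Sinai–Ruelle–Bowen (SRB) measure with a positive exponent, the standard model of a chaotic attractor. Then linear detectability is necessary and sufficient for a finite-valued estimator of any kind to converge on a set of positive $\mu$-measure (Theorem 3).

4. In the setting of item 3 with one positive exponent, the condition holds if and only if the output is not periodic (Theorem 4).

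5. In the setting of item 3, an incommensurability condition on periodic orbits makes every output that is nonconstant on the attractor linearly detectable. Almost every indistinguishable set is then an orbit of a symmetry group (Theorem 5).

These results hold almost everywhere and do not replace the uniform estimates of [7] where those apply.

The proofs borrow several ideas. That contraction along fibers produces atoms is the argument of Ruelle and Wilkinson [29]. The regularized inversion resembles moving-horizon estimation [2], and the adaptive threshold resembles the zooming quantizer of [10]. The entropy computation follows [17], and studying factors through self-joinings is classical [27]. For item 5, we use a drive–response coupling, as in [25], to turn the law of a pair of indistinguishable solutions into an SRB measure.

Sections 2 and 3 set up the problem. Section 4 proves constant cardinality, and Section 5 constructs the observer. Section 6 proves necessity and the two criteria. The Appendix states the results we use from ergodic theory.

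**Notations.** We write $|\cdot|$ for the Euclidean norm, $d(x,S)$ for the distance to a set, and "a.e." for $\mu$-almost every. Unordered $p$-tuples are compared by the matching distance
$$\mathcal G(X,X')=\min_{\pi}\max_i|X_i-X'_{\pi(i)}|,$$
where $\pi$ ranges over permutations. It dominates the Hausdorff distance. $\operatorname{Ent}$ denotes the Kolmogorov–Sinai entropy of the time-one map.

## 2 Preliminaries

After a cutoff outside a neighborhood of $\mathcal X$, we may assume that $f$ and $h$ have compact support. Fix $L>0$ with $\|Df\|\le L$. The flow $\phi_t$ is complete, and $\phi_t$ is $e^{L|t|}$-Lipschitz. Throughout, $\mu$ is an ergodic invariant Borel probability measure with support $\Lambda\subset\mathcal X$. Recall that the map $\phi_\tau$ is then ergodic for all but countably many $\tau$.

### 2.1 Indistinguishability

**Definition 1.** For $t\in\mathbb R\cup\{\infty\}$, let
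$$[x]_t=\{x':h(\phi_sx')=h(\phi_sx)\text{ for all real }s\le t\}.$$
The *backward-indistinguishable set* of $x$ in a set $O$ is $\mathcal I_O(x)=[x]_0\cap O$.

Let $\mu_x^t$ be the conditional measure of $\mu$ given the output up to time $t$. We choose a version that depends on $x$ only through $[x]_t$. It is carried by $[x]_t$ for a.e. $x$. Write $\mu_x=\mu_x^\infty$, and let $\mathcal Y$ be the partition into the sets $[x]_\infty$. For each $t\in\mathbb R$ and a.e. $x$, invariance of $\mu$ gives
$$(\phi_t)_*\mu^t_x=\mu^0_{\phi_tx},\qquad(\phi_t)_*\mu_x=\mu_{\phi_tx}.\tag{3}$$
Drawing two states independently given the output defines the measure
$$\bar\mu=\int\mu_x\otimes\mu_x\,d\mu(x)=\int\delta_x\otimes\mu_x\,d\mu(x).$$
It is invariant under $\phi_t\times\phi_t$ and carried by the closed invariant set $\mathcal R=\{(x,x'):x'\in[x]_\infty\}$.

### 2.2 The Unobservable Subspace

**Definition 2.** The *unobservable subspace* at $x$ is
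$$K(x)=\{v\in\mathbb R^n:D(h\circ\phi_s)(x)v=0\ \text{ for all }s\le0\}.$$

For $t\ge0$ we have $D\phi_{-t}K(x)\subset K(\phi_{-t}x)$. Hence $\dim K$ is monotone along orbits. Since $\mu$ is invariant, it is constant along a.e. orbit. Thus, for a.e. $x$,
$$D\phi_tK(x)=K(\phi_tx)\quad\text{and}\quad D(h\circ\phi_t)(x)K(x)=\{0\}\qquad\forall t\in\mathbb R.\tag{4}$$
By Oseledets' theorem, $K$ is the direct sum of its intersections with the Lyapunov subspaces. We call the Lyapunov exponents on $K$ the *unobservable exponents*.

## 3 Problem Statement

Let $m=2n+1$ and $\lambda_1,\dots,\lambda_m>2L$. We take (2) in the form $\dot z_j=-\lambda_jz_j+y$, and set
$$T=(T_{\lambda_1},\dots,T_{\lambda_m}),\qquad T_\lambda(x)=\int_{-\infty}^0e^{\lambda s}h(\phi_sx)\,ds.$$
Along any solution of (1), $T(x(t))$ solves (2). The first two derivatives of $\phi_s$ grow at most like $e^{2L|s|}$. So $T$ is $C^1$, and it is $C^2$ if $f,h$ are.

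Part (a) of the next lemma is a version of the result of [3], proved by the method of [4].

**Lemma 1.** *For Lebesgue-almost every $(\lambda_1,\dots,\lambda_m)$:*

*(a) $T(x)=T(x')$ if and only if $x'\in[x]_0$;*

*(b) $\ker DT(x)=K(x)$ for a.e. $x$.*

*Proof.* (a) If $x'\notin[x]_0$, some component $\Delta_i$ of $T_\lambda(x)-T_\lambda(x')$ is a nonzero analytic function of $\lambda$, by injectivity of the Laplace transform. If it vanishes at every $\lambda_j$, there are integers $k_j\ge0$ with
$$\partial_\lambda^{k_j}\Delta_i(x,x',\lambda_j)=0\ne\partial_\lambda^{k_j+1}\Delta_i(x,x',\lambda_j),\qquad j=1,\dots,m.$$
For fixed $(i,k_1,\dots,k_m)$, these conditions define a $C^1$ submanifold of dimension $2n$ in $\mathbb R^{2n+m}$. Its projection on $\mathbb R^m$ is null, and there are countably many such submanifolds.

(b) Fix $x$. If $v\notin K(x)$, then $DT_\lambda(x)v\ne0$ for all but countably many $\lambda$. So almost every additional pole lowers the dimension of the kernel, until the kernel equals $K(x)$. Fubini's theorem concludes. ∎

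We fix such poles. Let $\sigma(x)>0$ be the smallest nonzero singular value of $DT(x)$, with $\sigma(x)=\infty$ if $DT(x)=0$.

**Assumption 1 (Linear detectability).** All unobservable exponents are negative.

This holds in particular if $DT$ has full rank at a single point of $\Lambda$, since then $K=\{0\}$ on a set of positive measure. When $\mu$ is carried by an equilibrium, it is detectability of the linearized system.

For necessity, we use a deliberately weak notion of estimator.

**Definition 3.** Let $P\in\mathbb N$ and let $E$ be a Borel set. A *$P$-valued estimator on $E$* assigns to each output signal on $[0,\infty)$ and each $t\ge0$ a set $\hat X(t)$ of at most $P$ points, so that $d(x(t),\hat X(t))\to0$ whenever $x(0)\in E$. It need not be causal, measurable or finite-dimensional.

We ask two questions.

1. When does such an estimator exist on a set of positive measure?
2. In that case, can the filter (2) be completed into an exponentially convergent observer?

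**Example 1.** The Lorenz system is
$$\dot x_1=10(x_2-x_1),\qquad\dot x_2=28x_1-x_2-x_1x_3,\qquad\dot x_3=x_1x_2-\tfrac83x_3.$$
Its attractor $\Lambda$ contains the origin and is the support of a unique SRB measure $\mu$ [31, 5]. For $y=x_3$, the space $K(0)$ is the $(x_1,x_2)$-plane, so $DT(0)$ is singular. Almost every solution accumulates at the origin. The rank hypothesis of [7] therefore fails on every compact set containing such a solution.

## 4 Constant Cardinality of the Indistinguishable Sets

Assumption 1 is in force in this section and in Section 5.1. Fix $\alpha>0$ smaller than every $\lambda_j$ and smaller than the modulus of every unobservable exponent. Given $\tau>0$, write
$$q=e^{-\alpha\tau},\qquad\ell=e^{L\tau}.$$

**Lemma 2.** *For each $\varepsilon>0$ there are $\tau,M_0,\rho>0$ and a Borel set $\mathcal C_0$ such that $\phi_\tau$ is ergodic, $q\le1/9$, $\mu(\mathcal C_0)>1-\varepsilon$, and*
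$$|\phi_\tau\xi-\phi_\tau x|\le\frac q4\big(|\xi-x|+M_0|T(\xi)-T(x)|\big)\tag{5}$$
*whenever $x\in\mathcal C_0$ and $|\xi-x|\le\rho$.*

*Proof.* We have $e^{\alpha t}\|D\phi_t|_{K(x)}\|\to0$ for a.e. $x$. So for large $\tau$, the bound $\|D\phi_\tau|_{K(x)}\|\le q/8$ holds on a set of measure greater than $1-\varepsilon$. Choose such a $\tau$ with $\phi_\tau$ ergodic and $q\le1/9$. On that set, splitting $v$ along $K(x)\oplus K(x)^\perp$ and using Lemma 1(b) gives
$$|D\phi_\tau(x)v|\le\frac q8|v|+\frac{\ell}{\sigma(x)}|DT(x)v|.$$
For large $M_0$, the subset $\mathcal C_0$ where $\ell/\sigma\le qM_0/8$ still has measure greater than $1-\varepsilon$. Since $D\phi_\tau$ and $DT$ are uniformly continuous, (5) follows for small $\rho$. ∎

The following bookkeeping will be used twice. Let
$$\varepsilon_0=\frac{\alpha}{8L+10\alpha},$$
which does not depend on $\tau$. Given a set $E$ with $\mu(E)>1-\varepsilon_0$, put $\omega=q$ on $E$ and $\omega=(\ell/q)^4$ elsewhere. Define
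$$\Pi_k(x)=\prod_{j=0}^{k-1}\omega(\phi_{j\tau}x),\qquad\Gamma_0(x)=\sup_{k\ge0}\Pi_k(\phi_{-k\tau}x).$$
We have $\int\log\omega\,d\mu=\tau\big(-\alpha+(4L+5\alpha)(1-\mu(E))\big)<-\alpha\tau/2$. If $\phi_\tau$ is ergodic, Birkhoff's theorem gives
$$\sup_{k\ge0}e^{\alpha k\tau/2}\Pi_k(x)<\infty\quad\text{and}\quad\Gamma_0(x)<\infty\qquad\text{for a.e. }x.\tag{6}$$

**Theorem 1.** *Let $f,h$ be $C^1$ and let Assumption 1 hold. There are an integer $p\ge1$ and a Borel set $\mathcal X_\mu\subset\Lambda$ of full measure such that, for each $x\in\mathcal X_\mu$, the set*
$$I(x):=\mathcal I_{\mathcal X_\mu}(x)$$
*has exactly $p$ elements, and these generate the same output on all of $\mathbb R$. For a.e. $x$, the measure $\mu_x$ is uniform on $I(x)$.*

The last assertion shows that $p$ cannot be lowered by discarding another null set.

*Proof.* Apply Lemma 2 with $\varepsilon=\varepsilon_0$, and define $\Pi_k$ using $E=\mathcal C_0$. Let $\rho(x)=\rho/\sup_k\Pi_k(x)$, which is positive a.e. by (6).

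Suppose $\xi\in[x]_{k\tau}$ and $|\xi-x|\le\rho(x)$. Then $T(\phi_{j\tau}\xi)=T(\phi_{j\tau}x)$ for $j\le k$. Use (5) when $\phi_{j\tau}x\in\mathcal C_0$, and the Lipschitz bound otherwise. By induction,
$$|\phi_{j\tau}\xi-\phi_{j\tau}x|\le\Pi_j(x)\rho(x)\le\rho,\qquad0\le j\le k.\tag{7}$$

Fix a countable base of open balls. Let $B_x$ be the first one that contains $x$ and has diameter at most $\rho(x)$. By martingale convergence,
$$\mu_x^{k\tau}(B_x)\to\mu_x(B_x)>0\qquad\text{for a.e. }x.$$
For $\varepsilon\ge0$, put $u_\varepsilon(x)=\mu^0_x\{\xi:|\xi-x|\le\varepsilon\}$. Since $\Pi_k(x)\to0$, relations (3) and (7) give, for each $\varepsilon>0$,
$$\liminf_{k\to\infty}u_\varepsilon(\phi_{k\tau}x)\ge\mu_x(B_x).$$
Fatou's lemma and invariance yield $\int u_\varepsilon\,d\mu\ge\int\mu_x(B_x)\,d\mu>0$. Letting $\varepsilon\to0$, we find that $u_0(x)=\mu_x^0(\{x\})$ has positive integral.

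For $t>0$, evaluate the identity $\mu_x^0=\int\mu_{x'}^t\,d\mu_x^0(x')$ on $\{x\}$. With (3), this gives
$$u_0(x)=u_0(\phi_tx)\,\mu_x^0([x]_t)\qquad\text{for a.e. }x.\tag{8}$$
So $u_0\le u_0\circ\phi_t$. Both sides have the same integral, hence $u_0$ is invariant. By ergodicity it is a positive constant. Thus $\mu_x^0$-almost every point is an atom of that same mass, and $\mu_x^0$ is uniform on $p=1/u_0$ points.

Now (8) gives $\mu_x^0([x]_t)=1$ for every integer $t>0$. So $\mu_x^0$ is carried by $[x]_\infty$, and $\mu_x^0=\mu_x$ a.e.

Let $\mathcal X_\mu$ be the set of $x$ for which $\mu_x^0$ is uniform on $p$ points of $[x]_\infty\cap\Lambda$, one of which is $x$. It has full measure. Since $\mu_x^0$ depends only on $[x]_0$, these $p$ points form $\mathcal I_{\mathcal X_\mu}(x)$. ∎

By (3), for each $t$ we have $\phi_tI(x)=I(\phi_tx)$ for a.e. $x$.

## 5 Convergence of the KKL Observer

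### 5.1 Exponential Convergence to All Indistinguishable Solutions

We first make (5) global on a large compact set.

**Lemma 3.** *There are $\tau,M>0$ and a compact set $\mathcal C\subset\mathcal X_\mu$ with the following properties. The map $\phi_\tau$ is ergodic, $q\le1/9$, and $\mu(\mathcal C)>1-\varepsilon_0$. On $\mathcal C$, the map $I$ is continuous and $I(x)=\mathcal C\cap T^{-1}(T(x))$. For all $x,\xi\in\mathcal C$,*
$$\mathcal G\big(\phi_\tau I(\xi),\phi_\tau I(x)\big)\le\frac q4\Big(\mathcal G\big(I(\xi),I(x)\big)+M|T(\xi)-T(x)|\Big).\tag{9}$$

*Proof.* Apply Lemma 2 with $\varepsilon=\varepsilon_0/p$. Since $\mu_x$ is uniform on $I(x)$,
$$\mu\{x:I(x)\not\subset\mathcal C_0\}\le p\,(1-\mu(\mathcal C_0))<\varepsilon_0.$$
Lusin's theorem gives a compact subset of $\mathcal X_\mu$, of measure greater than $1-\varepsilon_0$, on which $I$ is continuous and $I(x)\subset\mathcal C_0$. Let $\mathcal C$ be the union of these sets $I(x)$. Extracting subsequences shows that $\mathcal C$ is compact and that $I$ is continuous on it. The formula for $I$ follows from Lemma 1(a).

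If $\mathcal G(I(\xi),I(x))\le\rho$, apply (5) to optimally matched pairs. Since $T$ is constant on each of the two sets, (9) holds for every $M\ge M_0$.

The pairs with $\mathcal G(I(\xi),I(x))\ge\rho$ form a compact set on which $T(\xi)\ne T(x)$. There $|T(\xi)-T(x)|$ has a positive lower bound, so (9) holds for large $M$. ∎

The solution leaves $\mathcal C$ from time to time, and the observer does not know when. Inverting $T$ at those times may return wrong states. We therefore accept a correction only if it is smaller than an adaptive threshold.

The observer state consists of $z$, a tuple $\hat X=(\hat x_1,\dots,\hat x_p)$, and a threshold $r>0$. A parameter $\nu\ge0$ bounds the persistent measurement noise. Between the sampling times $t_k=k\tau$,
$$\dot z=Az+By,\qquad\dot{\hat x}_i=f(\hat x_i),\qquad\dot r=0.\tag{10}$$
At each $t_k$, take any minimizer $\xi^*$ over $\mathcal C$ of
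$$J(\xi)=\mathcal G(I(\xi),\hat X)+M|T(\xi)-z|,$$
and set
$$(\hat X^+,r^+)=\begin{cases}\big(I(\xi^*),\ \max\{qr,\nu\}\big)&\text{if }J(\xi^*)\le r\quad\text{(acceptance)},\\[2pt]\big(\hat X,\ \max\{\ell^2r/q,\nu\}\big)&\text{otherwise}\quad\text{(rejection)}.\end{cases}\tag{11}$$
On acceptance, $I(\xi^*)$ is ordered by an optimal matching with $\hat X$. Each estimate then moves by at most $r$.

**Theorem 2.** *Let $f,h$ be $C^1$ and let Assumption 1 hold. There is a measurable, a.e. finite function $\Gamma$, independent of $\nu$, such that the following holds for a.e. $x(0)$. Let $X(t)=\phi_tI(x(0))$ be the tuple of the $p$ solutions given by Theorem 1. Feed (10)–(11), from any initialization, with*
$$y(t)=h(x(t))+w(t),\qquad|w(t)|\le\nu+ce^{-\alpha t},$$
*where $w$ is measurable and $c\ge0$. Then there is a constant $C$, depending on the initial conditions and on $c$, such that*
$$\mathcal G(\hat X(t),X(t))\le Ce^{-\alpha t/2}+\Gamma(x(t_k))\,\nu\qquad\text{for all }k\ge0,\ t\in[t_k,t_{k+1}).\tag{12}$$
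*If $\nu=0$, each $\hat x_i$ converges exponentially to one of the $p$ solutions, and distinct estimates converge to distinct solutions.*

*Proof.* Define $\omega,\Pi_k,\Gamma_0$ using $E=\mathcal C$. For a.e. $x(0)$, we have $X(t_k)=I(x(t_k))$ for all $k$, and (6) holds along the sampled orbit. Just before the update at $t_k$, let $r_k$ be the threshold and put
$$e_k=\mathcal G(\hat X,X(t_k)),\qquad\delta_k=|z-T(x(t_k))|,\qquad a_k=2\max\{e_k,M\delta_k\}.$$
With $\beta=(q/\ell)^2$, define
$$V_k=\max\{\beta r_k,\ a_k^2/r_k\}.$$
If $x(t_k)\in\mathcal C$, then
$$J(\xi^*)\le J(x(t_k))\le a_k.\tag{13}$$

Let $\tilde r=qr_k$ on acceptance and $\tilde r=\ell^2r_k/q$ on rejection. We claim that
$$\max\{\beta\tilde r,\ 4e_{k+1}^2/\tilde r\}\le\omega(x(t_k))\,V_k.\tag{14}$$

- *Acceptance with $x(t_k)\in\mathcal C$.* By (9), the triangle inequality and (13),
$$e_{k+1}\le\tfrac q4\big(J(\xi^*)+J(x(t_k))\big)\le\tfrac q2a_k.$$
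Both terms on the left of (14) are at most $qV_k$.

- *Acceptance with $x(t_k)\notin\mathcal C$.* Here $e_{k+1}\le\ell(e_k+r_k)$, so $2e_{k+1}\le3\ell\max\{a_k,r_k\}$. Since $q\le1/9$,
$$4e_{k+1}^2/\tilde r\le9\ell^2V_k/(q\beta)\le(\ell/q)^4V_k.$$
Also $\beta\tilde r\le qV_k$.

- *Rejection.* Here $2e_{k+1}\le\ell a_k$, so $4e_{k+1}^2/\tilde r\le qV_k$. Moreover $\beta\tilde r=qr_k\le(\ell^2/q)V_k$. If $x(t_k)\in\mathcal C$, then (13) gives $r_k<a_k$, and the last bound improves to $qr_k\le qa_k^2/r_k\le qV_k$.

This proves (14).

Since $\alpha<\lambda_j$, the filter error satisfies $\delta_k\le C_0q^k+C_1\nu$, where $C_1$ depends only on the filter. For $k\ge1$ we have $r_k\ge\max\{q^kr_0,\nu\}$. Consequently
$$\max\{\beta\nu,\ 4M^2\delta_k^2/r_k\}\le C_2q^k+C_3\nu,$$
where $C_3$ depends only on the design. As $r_{k+1}=\max\{\tilde r,\nu\}$, inequality (14) gives
$$V_{k+1}\le\max\{\omega(x(t_k))V_k,\ C_2q^{k+1}+C_3\nu\}.$$
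We have $\Pi_k\ge q^k$ and $\Gamma_0\circ\phi_\tau=\max\{1,\omega\Gamma_0\}$. Induction therefore yields
$$V_k\le\max\{V_0,C_2\}\,\Pi_k(x(0))+C_3\Gamma_0(x(t_k))\,\nu.$$
On $[t_k,t_{k+1})$ the error is at most $\ell(e_k+r_k)\le2\ell V_k/\beta$. Together with (6), this proves (12) with $\Gamma=2\ell C_3\Gamma_0/\beta$.

Finally, let $\nu=0$ and $p\ge2$. Let $s(x)>0$ be the least distance between two points of $I(x)$. Since $|\log s\circ\phi_\tau-\log s|\le L\tau$, Lemma A.1 gives $k^{-1}\log s(x(t_k))\to0$. So the solutions do not approach one another at any exponential rate. The errors and the jump sizes, bounded by multiples of $V_k$, do decay exponentially. Eventually they are less than a quarter of the separation between solutions. From then on, the matching between estimates and solutions cannot change. ∎

### 5.2 A Lower Bound on the Number of Estimates

The next result does not use Assumption 1.

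**Proposition 1.** *If a $P$-valued estimator exists on $E$, then*
$$\int\mu_x(\{x\})\,d\mu(x)\ge\frac{\mu(E)^2}{P}.$$

*Proof.* Fix $\varepsilon>0$. All points of $[x]_\infty$ produce the same sets $\hat X(k)$. The set of $a\in E\cap[x]_\infty$ with $d(\phi_ka,\hat X(k))\le\varepsilon$ has $\mu_x$-measure tending to $\mu_x(E)$. It splits into at most $P$ pieces whose images under $\phi_k$ have diameter at most $2\varepsilon$. By the Cauchy–Schwarz inequality,
$$\liminf_{k\to\infty}(\mu_x\otimes\mu_x)\{(a,b):|\phi_ka-\phi_kb|\le2\varepsilon\}\ge\mu_x(E)^2/P.$$
Integrate, using Fatou's lemma, Jensen's inequality and invariance of $\bar\mu$. This gives $\bar\mu\{|a-b|\le2\varepsilon\}\ge\mu(E)^2/P$. Now let $\varepsilon\to0$. ∎

Under Assumption 1 the left side equals $1/p$. So no estimator that converges almost everywhere uses fewer estimates than (10)–(11).

## 6 Discussion on the Detectability Assumption

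Let $E^u$ be the sum of the Lyapunov subspaces with positive exponents, and let $W^u(x)$ be the Pesin unstable manifold tangent to it. An ergodic measure not carried by an equilibrium is *hyperbolic* if its only zero exponent is the simple one along the vector field. It is *SRB* if its conditional measures on unstable manifolds are absolutely continuous.

**Assumption 2 (Chaotic attractor).** The maps $f,h$ are $C^2$, and $\mu$ is a hyperbolic SRB measure with at least one positive exponent.

Hyperbolicity need not be uniform, and $\Lambda$ may contain equilibria. We rescale time so that $\phi_1$ is ergodic. Since $f$ and $h$ have compact support, we may regard them as defined on a torus when applying the Appendix. Put
$$n_u=\dim E^u,\qquad n_K=\dim(K\cap E^u).$$
Let $\chi^+$ and $\chi_K^+$ be the sums of the positive exponents and of the positive unobservable exponents, counted with multiplicity.

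### 6.1 Necessity of Assumption 1

**Lemma 4.** *Under Assumption 2, the following hold.*

*(a) If $h$ is nonconstant on $\Lambda$, no unobservable exponent is zero. In all cases, Assumption 1 holds if and only if $n_K=0$.*

*(b) If $n_K=n_u$, then $W^u(x)\subset[x]_\infty$ for a.e. $x$.*

*(c) If $n_K\ge1$, then a.e. $\mu_x$ has no atoms, and the entropy relative to the output satisfies $\operatorname{Ent}(\mu\mid\mathcal Y)\ge\chi_K^+>0$.*

*Proof.* (a) A zero unobservable exponent means that $f\in K$ a.e. Then $h$ is invariant, hence constant on $\Lambda$. If $h$ is constant on $\Lambda$, then $E^u\subset K$, because $W^u(x)\subset\Lambda$ by Lemma A.2. So a zero unobservable exponent forces $n_K\ge1$, and both assertions follow.

(b) On $W=W^u(x)$, consider the rank of the differentials of all components of $h\circ\phi_t|_W$, $t\in\mathbb R$. By (4) and Lemma A.2, for a.e. $x$ it equals $n_u-n_K$ at volume-almost every point of $W$. The rank is lower semicontinuous. So it is at most $n_u-n_K$ everywhere on $W$, with equality on an open set $W_0$ of full volume. If $n_K=n_u$, all these functions are constant on the connected manifold $W$.

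(c) Near a point of $W_0$, choose $n_u-n_K$ of the functions with independent differentials, and call them $a$. Complete them to $C^1$ coordinates $(a,b)$ on a box, with $b\in\mathbb R^{n_K}$. All the other functions have zero derivative in $b$. Within the box, the elements of $\mathcal Y$ are therefore exactly the plaques $\{a=\text{const}\}$. Countably many boxes cover $W_0$.

Take $\mathcal P$ from Lemma A.2 and set $\mathcal Q=\mathcal P\vee\mathcal Y$. By the SRB property and Fubini's theorem in each box, a.e. conditional measure $\mu_x^{\mathcal Q}$ is carried by countably many plaques. It is absolutely continuous with respect to their $n_K$-dimensional volume. Hence it has no atoms. Neither does $\mu_x$, which is an average of such measures.

Let $\varrho(x)\in(0,\infty)$ be the density of $\mu_x^{\mathcal Q}$ at $x$, and put $\pi(x)=\mu_x^{\mathcal Q}\big((\phi_1^{-1}\mathcal Q)(x)\big)$. We have $\pi>0$ a.e., because $\phi_1^{-1}\mathcal P$ cuts each element of $\mathcal P$ into countably many pieces, up to a null set. The plaques are tangent to $K\cap E^u$ a.e. Invariance of $\mu$ and a change of variables along them give
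$$-\log\pi=\log\big|\det D\phi_1|_{K\cap E^u}\big|+\log\varrho\circ\phi_1-\log\varrho.$$
The left side is nonnegative and the determinant term is bounded. By Lemma A.1, the conditional entropy is
$$H(\phi_1^{-1}\mathcal Q\mid\mathcal Q)=\int-\log\pi\,d\mu=\chi_K^+.$$

Let $\mathcal A$ be a finite partition coarser than $\mathcal Q$. Then $\mathcal Q$ refines $\mathcal Y\vee\bigvee_{j\ge0}\phi_j\mathcal A$, so
$$H(\phi_1^{-1}\mathcal A\mid\mathcal Q)\le H\Big(\phi_1^{-1}\mathcal A\,\Big|\,\mathcal Y\vee\bigvee_{j\ge0}\phi_j\mathcal A\Big)\le\operatorname{Ent}(\mu\mid\mathcal Y).$$
Letting $\mathcal A$ increase to $\mathcal Q$ proves the inequality. ∎

We can now answer both questions of Section 3.

**Theorem 3.** *Under Assumption 2, the following are equivalent.*

1. *Assumption 1 holds.*
2. *On some Borel set $O$ of full measure, the sets $\mathcal I_O(x)$ have constant finite cardinality.*
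3. *There is a finite-dimensional sampled observer with finitely many estimates such that, for a.e. $x(0)$ and every initialization, one estimate converges exponentially to $x(t)$.*
4. *For some $P$, there is a $P$-valued estimator on a set of positive $\mu$-measure.*
5. *The output process has the same entropy as the system.*

*Proof.* Theorems 1 and 2 show that 1 implies 2 and 3. They also give 5, since a finite-to-one factor preserves entropy. Clearly 3 implies 4.

If 1 fails, Lemma 4 shows that a.e. $\mu_x$ has no atoms and that $\operatorname{Ent}(\mu\mid\mathcal Y)>0$. The first fact excludes 2, because $\mu_x$ is carried by $\mathcal I_O(x)$ for a.e. $x$. It also excludes 4, by Proposition 1. The second fact excludes 5. ∎

**Remark 1.** Convergence extends off the attractor. Take $\alpha$ smaller than the modulus of every negative exponent. A solution starting on the stable manifold of a typical point $x(0)$ has output $h(x(t))+O(e^{-\alpha t})$. By Theorem 2 with $\nu=0$, one estimate converges to it exponentially. By absolute continuity of the stable lamination [26], these initial states form a set of positive Lebesgue measure.

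### 6.2 Attractors with One Positive Exponent

Call the output *periodic* if $h\circ\phi_\theta=h$ on $\Lambda$ for some $\theta>0$. This includes constant outputs. Since a.e. orbit is dense in $\Lambda$, it means that a typical measured signal is periodic.

**Theorem 4.** *Let Assumption 2 hold with $n_u=1$. The conditions of Theorem 3 hold if and only if the output is not periodic. If $\mu$ is mixing, they hold if and only if $h$ is nonconstant on $\Lambda$.*

*Proof.* If Assumption 1 fails, then $n_K=n_u$, so $W^u(x)\subset[x]_\infty$ a.e. by Lemma 4. By Lemma A.3, there is a periodic orbit $\gamma$, of period $\theta$, such that a.e. $W^u(x)$ contains a point whose solution approaches $\gamma$. That point has the same output as $x$. Hence
$$|h\circ\phi_\theta-h|(\phi_tx)\to0\qquad\text{as }t\to\infty.$$
Invariance of $\mu$ gives $h\circ\phi_\theta=h$ a.e., and therefore on $\Lambda$.

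Conversely, suppose the output is periodic. For a.e. $x$, the points of $W^u(x)\subset\Lambda$ have $\theta$-periodic outputs that approach one another as $t\to-\infty$. These outputs coincide, so $E^u\subset K$.

If $\mu$ is mixing, every $\phi_\theta$ with $\theta>0$ is ergodic, so a periodic output is constant. ∎

**Example 2.** The Lorenz measure of Example 1 is hyperbolic with $n_u=1$ [5], and it is mixing [20]. So *every* $C^2$ output that is nonconstant on $\Lambda$ admits the observer of Theorem 2. This includes a sensor that returns zero outside an arbitrarily small ball.

For $y=x_3$ we can compute $p$. We have
$$x_1x_2=\dot y+\tfrac83y,\qquad\tfrac d{dt}x_1^2=-20x_1^2+20x_1x_2.$$
On $\Lambda$, the past output therefore determines $x_1x_2$ and $x_1^2$. Since $x_1\ne0$ a.e., it determines the state up to $(x_1,x_2)\mapsto(-x_1,-x_2)$. By uniqueness, $\mu$ is invariant under this symmetry. Thus $p=2$.

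**Example 3.** The restriction $n_u=1$ cannot be dropped. Let $S$ be a hyperbolic automorphism of the two-torus. Embed the unit-time suspension of $S\times S$ as an exponentially attracting invariant manifold, and let $\mu$ be its invariant volume. Let $h$ measure the state of the suspension of the first factor. The output is not periodic, but $K$ contains the unstable direction of the second factor.

### 6.3 Link with Periodic Orbits and Symmetries

In Example 3 all periods are integers. We show that such coincidences between periods are the only way for ambiguity to exceed symmetry. Let $\Sigma$ be a finite group, possibly trivial, of homeomorphisms of $\Lambda$ that commute with the flow.

**Assumption 3.** If the minimal periods of two periodic orbits in $\Lambda$ have rational ratio, then an element of $\Sigma$ maps one orbit onto the other.

Equilibria do not count as periodic orbits. The assumption does not involve $h$. Define
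$$\Sigma_h=\{g\in\Sigma:g_*\mu=\mu\text{ and }h\circ g=h\text{ on }\Lambda\}.$$

**Theorem 5.** *Let Assumptions 2 and 3 hold, and let $h$ be nonconstant on $\Lambda$. Then the conditions of Theorem 3 hold, and*
$$I(x)=\{gx:g\in\Sigma_h\}\qquad\text{for a.e. }x.$$
*In particular, if $\Sigma_h$ is trivial, (10)–(11) is a single-valued exponential observer for a.e. initial state.*

The plan is to find periodic orbits inside $\mathcal R$. A closing lemma does not apply directly, because the product flow has two zero exponents and a closed orbit near $\mathcal R$ need not lie in $\mathcal R$. Both problems disappear when the second copy is turned into a local observer of the first.

**Lemma 5.** *Let Assumption 2 hold and let $h$ be nonconstant on $\Lambda$. There is a $C^2$ vector field $F$, equal to $(f,f)$ on $\mathcal R$, for which almost every ergodic component of $\bar\mu$ is a hyperbolic SRB measure.*

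*Proof.* By Lemma 4(a), $K\ne\mathbb R^n$, so $0<\sigma<\infty$ a.e. Choose $\kappa$ with
$$\kappa\int\sigma^2d\mu>L+\|DT\|_\infty.$$
Choose a smooth, compactly supported matrix function $N$ with $\|N-DT^\top\|_\infty\le1/\kappa$. Set
$$F(x,x')=\Big(f(x),\ f(x')+\kappa N(x')\big(T(x)-T(x')\big)\Big).$$
The correction vanishes on $\mathcal R$. Almost every ergodic component $\eta$ of $\bar\mu$ is carried by $\mathcal R$, so it is invariant and ergodic for $F$. Both its marginals equal $\mu$, since $\mu$ is ergodic.

Along $\mathcal R$, the linearization of $F$ is block triangular, with diagonal blocks
$$Df(x)\quad\text{and}\quad Df(x')-\kappa N(x')DT(x').$$
The second block agrees with $Df$ on $K$. It therefore preserves $K$ and has the unobservable exponents there. For a solution of the second block, let $v$ be its orthogonal projection on $K^\perp$. Invariance of $K$ gives
$$\tfrac12\tfrac d{dt}|v|^2=\langle v,(Df-\kappa N\,DT)v\rangle\le\big(L+\|DT\|_\infty-\kappa\sigma(x')^2\big)|v|^2.$$
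By Birkhoff's theorem, all exponents on the quotient by $K$ are negative.

The spectrum of $(F,\eta)$ thus consists of the exponents of $\mu$, the unobservable exponents, and negative numbers. By Lemma 4(a), $\eta$ is hyperbolic. Its positive exponents sum to $\chi^++\chi_K^+$, so Lemma A.2 gives
$$\operatorname{Ent}(\eta)\le\chi^++\chi_K^+.\tag{15}$$

Under $\bar\mu$, the two states are independent given the output. The entropy addition formula, Lemma A.2 and Lemma 4(c) give
$$\operatorname{Ent}(\bar\mu)=\operatorname{Ent}(\mu)+\operatorname{Ent}(\mu\mid\mathcal Y)\ge\chi^++\chi_K^+,$$
the case $n_K=0$ being immediate. Since $\operatorname{Ent}(\bar\mu)$ is the average of $\operatorname{Ent}(\eta)$, equality holds in (15) for almost every $\eta$. By Lemma A.2, these components are SRB. ∎

*Proof of Theorem 5.* Fix a component $\eta$ as in Lemma 5. Its support $\mathcal S$ lies in $\mathcal R\cap(\Lambda\times\Lambda)$, where the flow of $F$ is $\phi_t\times\phi_t$. By Lemma A.4, $\mathcal S$ is the homoclinic class of a hyperbolic periodic orbit $\gamma$ of $F$.

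Let $Z$ be the union of the $\Sigma$-images of the two projections of $\gamma$. It is compact, invariant and $\mu$-null. So the set $\mathcal D$ of transverse homoclinic points of $\gamma$ with neither coordinate in $Z$ is dense in $\mathcal S$.

*Step 1: for any $(a,a'),(b,b')\in\mathcal D$, there are $g\in\Sigma$ and $s\in\mathbb R$ with*
$$a'=g\phi_sa\quad\text{and}\quad b'=g\phi_sb.\tag{16}$$

The union of $\gamma$ and the two homoclinic orbits is a compact hyperbolic set of $F$. Form a closed pseudo-orbit that starts at $(a,a')$, makes $j$ turns near $\gamma$, passes through $(b,b')$, and returns after $2j$ further turns. Its two jumps can be placed midway through these passages near $\gamma$, and they tend to zero as $j\to\infty$.

The shadowing lemma [13] gives periodic points $(a_j,a_j')$, with periods $\theta_j$, and times $\tau_j\to\infty$, with these properties:

- $(a_j,a_j')\to(a,a')$, $(\phi_{\tau_j}a_j,\phi_{\tau_j}a_j')\to(b,b')$, and $\theta_j/\tau_j\to3$;
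- $d(\phi_{u_j}a_j',Z)\to0$ along any subsequence on which the distance from $u_j$ to $\{0,\tau_j\}+\theta_j\mathbb Z$ tends to infinity.

For large $j$ these orbits are homoclinically related to $\gamma$, so they lie in $\mathcal S$.

The points $a$ and $a'$ lie outside $Z$, and their solutions approach $Z$. So they are neither equilibria nor periodic. In particular, $a_j$ and $a_j'$ are not equilibria for large $j$. They lie on periodic orbits in $\Lambda$ whose minimal periods both divide $\theta_j$. By Assumption 3, along a subsequence,
$$a_j'=g\phi_{s_j}a_j,\qquad|s_j|\le\theta_j/2,$$
for a fixed $g\in\Sigma$. Consequently
$$\phi_{-s_j}a_j'\to ga\notin Z,\qquad\phi_{\tau_j-s_j}a_j'\to gb\notin Z.$$
Both $-s_j$ and $\tau_j-s_j$ therefore stay within bounded distance of $\{0,\tau_j\}+\theta_j\mathbb Z$.

Suppose $-s_j$ stayed near $\tau_j+\theta_j\mathbb Z$ along a subsequence. Then $2\tau_j$ would stay near $\{0,\tau_j\}+\theta_j\mathbb Z$, which contradicts $\theta_j/\tau_j\to3$. So $s_j$ is bounded, and any limit point $s$ satisfies (16).

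*Step 2: $\eta$ is carried by the graph of an element of $\Sigma_h$.*

Fix $(a,a')\in\mathcal D$. Since $a$ is not periodic, each $g$ allows at most one $s$ with $a'=g\phi_sa$. By Step 1 and density, $\mathcal S$ is covered by finitely many graphs of maps $g\phi_s$. These graphs are invariant, so by ergodicity one of them carries $\eta$. For that one,
$$g_*\mu=\mu\quad\text{and}\quad h\circ g\circ\phi_s=h\ \text{ on }\Lambda.$$
Iterating gives $h\circ\phi_{|\Sigma|s}=h$ on $\Lambda$.

Suppose $s\ne0$. Then every periodic orbit in $\Lambda$ with nonconstant output has period commensurable with $s$. By Assumption 3 there are at most $|\Sigma|$ such orbits. The points with nonconstant output form a relatively open subset of $\Lambda$ of full measure. By Lemma A.4, periodic orbits are dense in it. Hence $\mu$ is carried by finitely many periodic orbits, contradicting $\operatorname{Ent}(\mu)=\chi^+>0$. So $s=0$ and $g\in\Sigma_h$.

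*Step 3: conclusion.*

Step 2 applies to almost every component of $\bar\mu$. Hence $\mu_x$ is carried by $\Sigma_hx$ for a.e. $x$. It has atoms, so Assumption 1 holds by Lemma 4. Each $g\in\Sigma_h$ preserves $\mu$ and the output, and therefore preserves a.e. $\mu_x$. It follows that $I(x)=\Sigma_hx$. ∎

**Remark 2.** Assumption 3 is often a mild requirement. Suppose $\Lambda$ has countably many periodic orbits, as when they are all hyperbolic, and $\Sigma$ acts linearly. Replace $f$ by $f/b$, where $b$ is a positive $\Sigma$-invariant $C^2$ function. Assumption 2 persists for the measure proportional to $b\mu$, because entropy and exponents are rescaled by the same factor. The period of an orbit $\gamma$ becomes $\int_\gamma b\,dt$. Each forbidden rational relation confines $b$ to a proper closed hyperplane. So Assumption 3 holds for a residual set of $b$.

## 7 Conclusion

For an ergodic measure, linear detectability yields constant finite ambiguity almost everywhere, together with an exponentially convergent KKL observer that uses the least possible number of estimates. For hyperbolic SRB measures of $C^2$ systems with a positive exponent, it is exactly the condition under which finitely many estimates can suffice. Theorems 4 and 5 verify it for whole classes of sensors at once.

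The construction is an existence result: we give no algorithm for $\mathcal C$, $\tau$ or $M$, and the noise gain $\Gamma$ need not be bounded. Computing these objects, bounding $p$ without Assumption 3, and treating arbitrary inputs remain to be done.

## Appendix A. Some Useful Lemmas

**Lemma A.1.** *Let $g$ preserve an ergodic probability measure, and let $u$ be a real measurable function with $u\circ g-u$ bounded below. Then $\int(u\circ g-u)=0$, and $u(g^kx)/k\to0$ almost everywhere.*

*Proof.* By Birkhoff's theorem, $u\circ g^k/k$ converges almost everywhere to the integral, possibly $+\infty$. It also converges to zero in probability. ∎

In the remaining lemmas, $\eta$ is an ergodic measure for the flow $\Phi_t$ of a $C^2$ vector field on a closed manifold, with at least one positive exponent.

**Lemma A.2** (Ruelle [28], Ledrappier–Strelcyn [17], Ledrappier–Young [18]).

- *$\operatorname{Ent}(\eta)$ is at most the sum of the positive exponents, with equality if and only if $\eta$ is SRB.*
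- *There is a measurable partition $\mathcal P$, refined by $\Phi_1^{-1}\mathcal P$, whose element at almost every $x$ lies in $W^u(x)$ and contains a neighborhood of $x$ in $W^u(x)$.*
- *If $\eta$ is SRB, its conditional densities are positive. A set of full measure then contains volume-almost every point of $W^u(x)$, for almost every $x$. In particular, $W^u(x)\subset\operatorname{supp}\eta$.*

The *homoclinic class* $\operatorname{HC}(\gamma)$ of a hyperbolic periodic orbit $\gamma$ is the closure of the transverse intersections of $W^s(\gamma)$ and $W^u(\gamma)$. It is also the closure of the periodic orbits homoclinically related to $\gamma$.

**Lemma A.3** (Katok [15]; for flows, with equilibria allowed, see [11, Theorem 2.23] and also [12, Theorem 2.7]). *If $\eta$ is hyperbolic, there is a hyperbolic periodic orbit $\gamma$ with $\operatorname{supp}\eta\subset\operatorname{HC}(\gamma)$. For almost every $x$, the unstable manifold of the orbit of $x$ has a transverse intersection with $W^s(\gamma)$, and its stable manifold has one with $W^u(\gamma)$.*

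**Lemma A.4.** *If $\eta$ is hyperbolic and SRB, then $\operatorname{supp}\eta=\operatorname{HC}(\gamma)$.*

*Proof.* The support is closed and invariant, and it contains almost every $W^u(x)$. By Lemma A.3 and the inclination lemma [13], it contains the closure of $W^u(\gamma)$, and hence $\operatorname{HC}(\gamma)$. ∎
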